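# The Stability of Alternative Theorems and Optimality Conditions for Approximately Convexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearly subconvexlike map satisfies a two-point mixing condition with one weight $\alpha\le 1/2$ and with every slack $\varepsilon>0$. We determine what remains of the theorem of the alternative when the condition holds for a single $\varepsilon$. Let a linear topological space be ordered by a convex cone that has nonempty interior and is not the whole space. Let the maps take values in a given convex set $K$, up to a translation and multiples of the slack direction. Then the largest possible duality gap equals, up to absolute constant factors,
$$\sup_{n\ge2}\min\Big\{\frac{\varepsilon\log(n/\alpha)}{H_\alpha},\ \rho_n(K)\Big\}.$$
Here $H_\alpha$ is the entropy of $(\alpha,1-\alpha)$, and $\rho_n(K)$ is the largest margin by which $n$ points of $K$ can violate the conclusion of Radon's theorem. For fixed $\alpha$, we find the exact leading term as $\varepsilon\to0$ when $\rho_n(K)$ decays like a power. For $m$ bounded inequalities we find the gap up to $O(\varepsilon)$, as long as it stays below a fixed level. For large $m$ it grows like $\varepsilon\log\log m$. Under an interior point condition, the upper estimates extend to exact equality constraints and give approximate multiplier rules for weakly efficient solutions.

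**Key words.** Set-valued maps, Approximate convexlikeness, Theorems of the alternative, Duality gap, Radon margins, Optimality conditions.

## 1. INTRODUCTION

Alternative theorems and multiplier rules need much less than convexity. Fan [1] proved a minimax theorem in which mixtures of two values only have to be dominated by a third value. König [2] showed that the single weight $1/2$ is enough. Jeyakumar [3] allowed the domination to fail by an arbitrarily small slack. Illés and Kassay [4] treated convexlike problems with equality constraints. Huang [5] combined these ideas for set-valued maps. His nearly semiconvexlike maps use one weight, have an arbitrarily small slack in the inequalities, and have no slack in the equalities.

These theorems require the slack to be zero or to tend to zero. They give no information if the mixing condition is known only to a tolerance $\varepsilon$, as happens after a small uniform perturbation of the data when the original data are not available. It is natural to ask whether approximate multipliers still exist, and how large their error can be.

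The closest results concern approximately convex functions and sets. Hyers and Ulam [6] proved stability in finite dimensions. Cholewa [7] and Laczkovich [8] showed that the error is of order $\varepsilon\log d$ in dimension $d$. Ng and Nikodem [9] studied a single weight. Casini and Papini [10] showed that stability can fail in infinite dimensions. Dilworth, Howard and Roberts found the exact finite-dimensional constants for midpoints [11]. In [12] they showed that the stability of bounded sets in a normed space is governed by B-convexity, and gave estimates in terms of Rademacher type.

In this paper we determine the order of the worst-case error for every convex set $K$ of admissible values and every ordering cone with nonempty interior, other than the whole space. The error is $\sup_n\min\{\varepsilon\log(n/\alpha)/H_\alpha,\rho_n(K)\}$ up to absolute factors (Theorem 3.1). No boundedness, symmetry or finite dimension is assumed. The main step replaces an arbitrary mixture by a mixture of $n^6$ points at a cost $O(\rho_n(K))$, independently of the diameter of $K$.

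A second argument, based on minimizing entropy, gives the exact leading term when $\rho_n(K)$ decays like a power. For $m\ge\varepsilon^{-3}$ inequalities with values in $[-1,1]$ (modulo the slack direction), with $\alpha=1/2$ and $\varepsilon\le1/3$, we show that the worst gap is
$$\varepsilon\big(\log_2\log m+2\log_2(1/\varepsilon)\big)+O(\varepsilon),$$
provided that the main term is at most $1/2$ (Theorem 3.2).

Section 2 contains the definitions and tools. Section 3 proves the alternative theorems. Section 4 derives the optimality conditions and shows that their error term has the best possible order.

## 2. DEFINITIONS AND PRELIMINARIES

All spaces are real, $O$ is the null element, and cones contain $O$. Logarithms are natural. The letters $C,c$ denote positive absolute constants. We write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$, and $H(q)=-\sum q_i\log q_i$ for the entropy. We fix
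$$0<\alpha\le\tfrac12,\qquad \varepsilon>0,\qquad H_\alpha=H(\alpha,1-\alpha),\qquad \eta=\varepsilon/H_\alpha .$$
Since $\alpha\log(1/\alpha)\le H_\alpha\le2\alpha\log(1/\alpha)$, we have
$$\eta\log(1/\alpha)\le\varepsilon/\alpha\le2\eta\log(1/\alpha).\tag{2.1}$$
For a set-valued map $F:D\to2^Y$ we put $F(D)=\bigcup_{x\in D}F(x)$. This set is assumed to be nonempty.

**DEFINITION 2.1.** Let $Y_+\subset Y$ be a convex cone and $u\in Y_+$. A map $F:D\to2^Y$ is *$(\alpha,\varepsilon)$-convexlike* if
$$\varepsilon u+\alpha F(D)+(1-\alpha)F(D)\subset F(D)+Y_+ .$$
A real function $w$ on a convex set is *$(\alpha,\varepsilon)$-convex* if, for all $y,y'$,
$$w(\alpha y+(1-\alpha)y')\le\alpha w(y)+(1-\alpha)w(y')+\varepsilon .$$

The nearly subconvexlike and nearly semiconvexlike maps of [5] have the first property for all $\varepsilon>0$. By symmetry, the restriction $\alpha\le1/2$ loses nothing.

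**DEFINITION 2.2.** Let $K$ be a nonempty convex set in a space with a seminorm $\|\cdot\|$. For $n\ge2$, its *$n$-th Radon margin* is
$$\rho_n=\rho_n(K)=\sup_{y_1,\dots,y_n\in K}\ \min\Big\{\Big\|\sum a_iy_i\Big\|:\ \sum a_i=0,\ \sum|a_i|=2\Big\}\in[0,\infty].$$
We put
$$\Phi(K)=\sup_{n\ge2}\min\{\eta\log(n/\alpha),\ \rho_n(K)\}.$$

*Remark.* The inner minimum in $\rho_n$ is the least distance between the convex hulls of two disjoint subfamilies. The sequence $\rho_n$ is nonincreasing and invariant under translations of $K$, and $\rho_2$ is the diameter. Moreover, $\rho_n=0$ exactly when $K$ has dimension at most $n-2$ modulo the null space of the seminorm.

We use the following known results.

**LEMMA 2.1.**

(a) (Mazur–Orlicz; see [13].) If $\sigma$ is sublinear and $A$ is a nonempty convex set, then some linear $\lambda\le\sigma$ satisfies $\inf_A\lambda=\inf_A\sigma$.

(b) (Sauer–Shelah; see [14, Ch. 10].) Let $0<d\le m$. A family of more than $(em/d)^d$ subsets of an $m$-element set shatters some set $I$ with $|I|>d$. That is, every subset of $I$ is the trace on $I$ of a member of the family.

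(c) (Elton [15], in the form of Mendelson and Vershynin [16].) Let $\|x_j\|\le1$ for $j\le L$, and suppose that $\mathbb E\|\sum\pm x_j\|\ge\delta L$ for independent uniform signs. Then some set $I$ with $|I|\ge c^2\delta^2L$ satisfies $\|\sum_Ia_jx_j\|\ge c\delta\sum_I|a_j|$ for all real $a_j$.

(d) (Spencer [17].) For $x_1,\dots,x_s\in[-1,1]^m$ there are signs with $\|\sum\pm x_j\|_\infty\le C\sqrt{s\log(2+m/s)}$.

(e) (The net theorem; see [14, Ch. 10].) For $0<\delta\le1/2$, some set of at most $Cn\delta^{-1}\log(1/\delta)$ points of $\{-1,1\}^n$ meets every closed halfspace that contains at least $\delta2^n$ points of $\{-1,1\}^n$.

For $w:K\to\mathbb R$, define
$$J_n(w)=\sup\Big\{w\Big(\sum q_iy_i\Big)-\sum q_iw(y_i):\ y_1,\dots,y_n\in K,\ q\in\Delta_n\Big\},\qquad J(w)=\sup_nJ_n(w).$$
Thus $J(w)$ is the largest difference between $w$ and its convex envelope. The next proof uses the interval splitting of Han and Hoshi [18].

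**LEMMA 2.2.** If $w:K\to\mathbb R$ is 1-Lipschitz and $(\alpha,\varepsilon)$-convex, then $J_n(w)\le\eta\log(n/\alpha^3)$.

*Proof.* Let $y:[0,1]\to K$ be the step function equal to $y_i$ on an interval of length $q_i$. For an interval $I$, let $y_I$ be the mean of $y$ on $I$, and put
$$d(I)=|I|\,w(y_I)-\int_Iw(y(t))\,dt .$$
Split $[0,1]$ in the ratio $\alpha:(1-\alpha)$, and continue in the same way with every part. If $I',I''$ are the two parts of $I$, then
$$d(I)\le d(I')+d(I'')+\varepsilon|I|.$$

Call an interval of this tree *active* if $y$ jumps in its interior. All other intervals have $d(I)=0$. At depth $j$ there are fewer than $n$ active intervals, each of length at most $(1-\alpha)^j$. Since $w$ is bounded on $\operatorname{co}\{y_i\}$, it follows that
$$d([0,1])\le\varepsilon\sum_{I\text{ active}}|I| .$$

Put $\chi(I)=|I|\log(1/|I|)$. Then $H_\alpha|I|=\chi(I')+\chi(I'')-\chi(I)$. Sum this over all intervals of the tree with $|I|\ge1/n$. The right side telescopes to the entropy of a partition into intervals of length at least $\alpha/n$. Hence the intervals with $|I|\ge1/n$ have total length at most $\log(n/\alpha)/H_\alpha$.

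The shorter intervals that contain a given jump in their interiors form a chain of total length at most $1/(n\alpha)$. Therefore $d([0,1])\le\eta\log(n/\alpha)+\varepsilon/\alpha$, and (2.1) completes the proof. ∎

Call $E:\Delta_k\to[0,\infty)$ *admissible* if it is continuous, $(\alpha,\varepsilon)$-convex, and zero at the vertices. The inequality
$$H(\alpha q+(1-\alpha)q')\le\alpha H(q)+(1-\alpha)H(q')+H_\alpha$$
shows that $\eta'H$ is admissible for $0\le\eta'\le\eta$. The use of entropy as a test function is classical; see [12].

**LEMMA 2.3.** Let $k\ge2$ and $t>0$, and let $p\in\Delta_k$ be uniform. There is an admissible $E$ such that, for all $q\in\Delta_k$,
$$E(q)+\frac t8\|q-p\|_1\ge\Big(1-\frac1{e\log k}\Big)\min\Big\{\eta\log k,\frac t4\Big\}.\tag{2.2}$$
For $k=2$ there is also an admissible $E$ such that, for all $q\in\Delta_2$,
$$E(q)+\frac t8\|q-p\|_1\ge\frac18\min\{\eta\log(1/\alpha),t\}.\tag{2.3}$$

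*Proof.* Put $T=\|q-p\|_1/2$. The coordinatewise minimum of $q$ and $p$ has mass $1-T$ and entries at most $1/k$. By the concavity of $H$,
$$H(q)\ge(1-T)\log((1-T)k)\ge(1-T)\log k-1/e .$$
Take $E=\eta'H$ with $\eta'=\min\{\eta,t/(4\log k)\}$. The left side of (2.2) is then at least $\eta'(\log k-1/e)$, which is the right side.

For (2.3), take $E(x,1-x)=(\varepsilon/\alpha)x(1-x)$, which is admissible. The left side is concave on each half of $[0,1]$. Hence it is at least $\min\{\varepsilon/(4\alpha),t/8\}$. Now apply (2.1). ∎

## 3. ALTERNATIVE THEOREMS

In Lemmas 3.1–3.5, $K$ is a convex set in a seminormed space, and $w:K\to\mathbb R$ is 1-Lipschitz and $(\alpha,\varepsilon)$-convex. In Lemmas 3.1–3.4, $n\ge2$ is an integer with $\rho_n<\infty$.

The first lemma uses maximal determinants, a familiar device in the comparison of widths; see [19].

**LEMMA 3.1.** Let $K_0\subset K$ be a polytope and $t>\rho_n$. There are linear functionals $\varphi_1,\dots,\varphi_r$ with $0\le r\le n-2$ such that
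$$y,z\in K_0,\quad \varphi_i(y)=\varphi_i(z)\ \ (i\le r)\quad\Longrightarrow\quad\|y-z\|\le n^2t .$$

*Proof.* Let $U$ be the compact set of linear functionals $\varphi\le\|\cdot\|$ on the span of $K_0$. For $x_0,\dots,x_r\in K_0$ and $\varphi_1,\dots,\varphi_r\in U$, form the square matrix with one row of ones and the rows $(\varphi_i(x_j))_j$. Let $D_r$ be the largest absolute value of its determinant, so that $D_0=1$. Put $R=n^2t/2$.

Suppose that $D_{r+1}>RD_r$ for all $r\le n-2$. Take points and functionals that attain $D_{n-1}$. Let $\sum a_j=0$ and $y=\sum a_jx_j$. Cramer's rule gives
$$|a_j|\le(n-1)\|y\|\,D_{n-2}/D_{n-1}\le n\|y\|/R .$$
If $\sum|a_j|=2$, then $\|y\|\ge2R/n^2=t$. This contradicts $t>\rho_n$.

Let $r\le n-2$ be the least index with $D_{r+1}\le RD_r$. Then $D_r>0$. Take points and functionals that attain $D_r$, and let $y,z$ be as in the statement. Enlarge the matrix by any $\varphi\in U$ and by one of the points $y,z$. The two resulting determinants differ by $\pm D_r\varphi(y-z)$. Thus $|\varphi(y-z)|\le2D_{r+1}/D_r\le n^2t$ for every $\varphi\in U$. ∎

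We next apply Maurey's sampling method [20]. We sample small mixtures instead of single points, and this removes the diameter of $K$ from the estimate.

**LEMMA 3.2.** $J(w)\le J_{n^6}(w)+C\rho_n$.

*Proof.* Let $z=\sum_{i\le N}q_iy_i$ with $y_i\in K$ and $q\in\Delta_N$, and let $t>\rho_n$. Apply Lemma 3.1 to $K_0=\operatorname{co}\{y_i\}$. The vector $q$ lies in the polytope
$$\Big\{q'\in\Delta_N:\ \varphi_l\Big(\sum q_i'y_i\Big)=\varphi_l(z),\ l\le r\Big\},$$
whose vertices have at most $r+1\le n$ nonzero entries. Write $q$ as the mean of a random vertex. Take $L=n^5$ independent copies $q^1,\dots,q^L$ of this vertex, and put $z^j=\sum_iq^j_iy_i$. Then
$$z^j\in K,\qquad \mathbb Ez^j=z,\qquad\|z^j-z\|\le n^2t .$$

Fix the $z^j$. Consider the vectors $x_j=(z^j-z)/(n^2t)$ and the number $\delta=1/(cn^2)$, with $c$ from Lemma 2.1(c). If $\mathbb E\|\sum\pm x_j\|\ge\delta L$, then at least $n$ of the vectors satisfy $\|\sum a_j(z^j-z)\|\ge t\sum|a_j|$ for all $a$. This gives $\rho_n\ge2t$, which is false. Hence $\mathbb E\|\sum\pm(z^j-z)\|\le tL/c$. By symmetrization, the average $\bar z$ of the $z^j$ satisfies
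$$\mathbb E\|\bar z-z\|\le2t/c .$$

The average $\bar q$ of the $q^j$ has at most $n^6$ nonzero entries. Therefore
$$w(z)\le w(\bar z)+\|\bar z-z\|\le\sum\bar q_iw(y_i)+J_{n^6}(w)+\|\bar z-z\| .$$
Take expectations and let $t\downarrow\rho_n$. ∎

To obtain the exact leading term, we need approximate Radon partitions whose coefficients are evenly spread.

**LEMMA 3.3.** For any $y_1,\dots,y_{32n}\in K$ there is $a\in\mathbb R^{32n}$ with
$$\sum a_i=0,\qquad\sum|a_i|=2,\qquad|a_i|\le1/n,\qquad\Big\|\sum a_iy_i\Big\|\le\rho_n .$$

*Proof.* For a set $I$ of $16n$ indices, put
$$A_I=\Big\{\sum_{i\in I}b_iy_i:\ 0\le b_i\le1/n,\ \sum b_i=1\Big\}.$$
Let $T$ be the least of the distances between $A_I$ and $A_{I^c}$. It suffices to prove that $T\le\rho_n$.

By Lemma 2.1(a), for each $I$ there are a linear $\varphi_I\le\|\cdot\|$ and a number $t_I$ such that $\varphi_I\ge t_I+T$ on $A_I$ and $\varphi_I\le t_I$ on $A_{I^c}$. The average of any $n$ points with indices in $I$ lies in $A_I$. So fewer than $n$ indices $i\in I$ have $\varphi_I(y_i)<t_I+T$. Likewise, fewer than $n$ indices $i\notin I$ have $\varphi_I(y_i)>t_I$. Put all these exceptional indices into a set $S_I$ of size $2n$.

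We have $\binom{32n}{16n}\ge2^{32n}/(32n+1)\ge2^{26n}$ and $\binom{32n}{2n}\le(16e)^{2n}\le2^{11n}$. Hence one set $S$ equals $S_I$ for at least $2^{15n}$ sets $I$. These sets have at least $2^{13n}>(32e)^n$ different traces $I\setminus S$. By Lemma 2.1(b), the traces shatter a set $I_0$ of $n$ indices, which is disjoint from $S$.

Let $a$ be supported on $I_0$, with $\sum a_i=0$ and $\sum|a_i|=2$. Choose $I$ with $S_I=S$ and $I\cap I_0=\{i:a_i>0\}$. Then $\|\sum a_iy_i\|\ge\varphi_I(\sum a_iy_i)\ge T$. Thus $\rho_n\ge T$. ∎

**LEMMA 3.4.** For every $N$,
$$J_N(w)\le\eta\log n+28\eta\log(1/\alpha)+32\rho_n\log N .$$

*Proof.* Fix $y_1,\dots,y_N\in K$, $q^0\in\Delta_N$ and $\mu>32\rho_n$. Write $j(q)=w(\sum q_iy_i)-\sum q_iw(y_i)$. Let $q$ minimize on $\Delta_N$ the function
$$V(q)=\Big\|\sum(q_i-q_i^0)y_i\Big\|+\sum(q_i-q_i^0)w(y_i)+\mu H(q).$$
Since $w$ is 1-Lipschitz and $H\ge0$,
$$j(q^0)\le j(q)+V(q)\le j(q)+V(q^0)\le j(q)+\mu\log N.\tag{3.1}$$

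We claim that every interval $(\theta,2\theta]$ with $\theta>0$ contains fewer than $32n$ of the weights $q_i$. Otherwise, apply Lemma 3.3 to $32n$ such indices and put $d=n\theta a$. Then $q\pm d\in\Delta_N$, and $\sum d_i^2\ge n\theta^2/8$ by the Cauchy–Schwarz inequality. Since $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$, we get
$$\frac{H(q+d)+H(q-d)}2\le H(q)-\sum_{d_i\ne0}\frac{d_i^2}{2q_i}\le H(q)-\frac{n\theta}{32}.$$
The average of $V(q+d)$ and $V(q-d)$ is therefore at most $V(q)+n\theta(\rho_n-\mu/32)<V(q)$. This contradiction proves the claim.

Put $m=32n$, and divide the support of $q$ into the groups
$$G_0=\{i:q_i>1/m\},\qquad G_r=\{i:2^{-r}/m<q_i\le2^{1-r}/m\}\quad(r\ge1).$$
Each group has fewer than $m$ elements. The mass $T_r$ of $\bigcup_{s\ge r}G_s$ satisfies $T_0=1$ and $T_r\le2^{2-r}$, so $\sum_rT_r\le5$.

For $r=0,1,\dots$, write the barycenter of $\bigcup_{s\ge r}G_s$ as a mixture of the barycenters of $G_r$ and $\bigcup_{s>r}G_s$, omitting empty groups. This step contributes at most $T_rJ_2(w)$ to $j(q)$. Splitting the barycenters of all the groups into their points contributes at most $J_m(w)$ in total. By Lemma 2.2,
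$$j(q)\le5\eta\log(2/\alpha^3)+\eta\log(32n/\alpha^3)\le\eta\log n+28\eta\log(1/\alpha).$$
Insert this in (3.1) and let $\mu\downarrow32\rho_n$. ∎

**LEMMA 3.5.** For a suitable absolute constant $C_0$, we have $J(w)\le\Psi(K)$, where
$$\Psi(K)=\min\Big\{C_0\Phi(K),\ \inf_{n\ge2}\big[\eta\log n+28\eta\log(1/\alpha)+C_0\rho_n\log n\big]\Big\}.$$

*Proof.* The second estimate follows from Lemmas 3.2 and 3.4.

For the first, suppose that $\Phi=\Phi(K)<\infty$. Let $n\ge2$ be the least integer with $\eta\log(n/\alpha)>\Phi$. Then $\rho_n\le\Phi$. If $n=2$, the Lipschitz condition gives $J(w)\le\rho_2\le\Phi$. If $n\ge3$, then $\eta\log(n/\alpha)\le2\eta\log((n-1)/\alpha)\le2\Phi$. Lemmas 2.2 and 3.2 now give
$$J(w)\le6\eta\log(n/\alpha)+C\rho_n\le(12+C)\Phi.\qquad∎$$

We turn to set-valued maps. Until Theorem 3.3, $Y$ is a linear topological space, $Y_+\ne Y$ is a convex cone, and $u\in\operatorname{int}Y_+$. Let $Y_+^*$ be the dual cone, and put
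$$\Lambda=\{y^*\in Y_+^*:\langle u,y^*\rangle=1\},\qquad\sigma(y)=\inf\{t:tu-y\in Y_+\},\qquad\|y\|=\sigma(y)+\sigma(-y).$$
The function $\sigma$ is finite, continuous, monotone and sublinear, and $\sigma(y+tu)=\sigma(y)+t$. The linear functionals below $\sigma$ are exactly the elements of $\Lambda$. Thus $\Lambda$ is compact for pointwise convergence, and $\sigma(y)=\max_\Lambda\langle y,y^*\rangle$. The seminorm $\|\cdot\|$ vanishes on $\mathbb Ru$, and Radon margins are taken with respect to it.

Consider the following systems.

**System 1.** There is $x\in D$ with $-F(x)\cap\operatorname{int}Y_+\ne\emptyset$.

**System 2($\delta$).** There is $y^*\in\Lambda$ with $\langle y,y^*\rangle\ge-\delta$ for all $y\in F(D)$.

Put
$$P(F)=\inf_{y\in F(D)}\max_{y^*\in\Lambda}\langle y,y^*\rangle,\qquad Q(F)=\max_{y^*\in\Lambda}\inf_{y\in F(D)}\langle y,y^*\rangle .$$
By Lemma 2.1(a), the second maximum is attained and $Q(F)=\inf\sigma(\operatorname{co}F(D))$. System 1 is solvable exactly when $P(F)<0$. System 2($\delta$) is solvable exactly when $Q(F)\ge-\delta$. The *gap* of $F$ is $P(F)-Q(F)$, taken to be zero if $P(F)=-\infty$.

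**DEFINITION 3.1.** For a nonempty convex set $K\subset Y$, let $\Gamma(K)=\Gamma(K;\alpha,\varepsilon)$ be the supremum of the gaps of all $(\alpha,\varepsilon)$-convexlike maps whose values lie in a translate of $K+\mathbb Ru$.

The lower estimate requires a passage from the seminorm to the one-sided function $\sigma$.

**LEMMA 3.6.** Suppose that $k\ge2$ and $0<t<\rho_{8k}$, or that $k=2$ and $0<t<\rho_2$. Then there are $y_1,\dots,y_k\in K+\mathbb Ru$ such that
$$\sigma\Big(\sum a_iy_i\Big)\ge\frac t8\|a\|_1\qquad\text{whenever }\sum a_i=0 .$$

*Proof.* In the second case, choose $y_1,y_2\in K$ with $\|y_1-y_2\|>t$. Add a multiple of $u$ to $y_1$ so that $\sigma(y_1-y_2)=\sigma(y_2-y_1)$. Both numbers then exceed $t/2$, which suffices.

In the first case, put $n=8k$. Choose $x_1,\dots,x_n\in K$ with $\|\sum a_ix_i\|\ge(t/2)\|a\|_1$ whenever $\sum a_i=0$. Let
$$S=\{(\langle x_i,y^*\rangle+\tau)_{i\le n}:\ y^*\in\Lambda,\ \tau\in\mathbb R\}\subset\mathbb R^n .$$
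The set $S-S$ is closed and convex. Its support function is $\|\sum a_ix_i\|$ if $\sum a_i=0$, and $+\infty$ otherwise. Hence $S-S\supset(t/2)[-1,1]^n$. Choose a polytope $S_0\subset S$ with the same property. It has positive volume.

For $s\in\{-1,1\}^n$, write $(t/2)s=b-b'$ with $b,b'\in S_0$. Every $\xi\in\frac34S_0+\frac14b'$ satisfies
$$\xi\in S_0,\qquad\xi+(t/8)s\in S_0 .$$
Such points $\xi$ fill the fraction $(3/4)^n$ of the volume of $S_0$. By averaging, one point $\xi$ has this property for at least $(3/2)^n$ sign vectors $s$.

Since $(3/2)^8>8e$, Lemma 2.1(b) shows that these sign vectors realize all patterns on some set $I$ of $k$ indices. So for $a$ supported on $I$ with $\sum a_i=0$,
$$\sigma\Big(\sum a_ix_i\Big)\ge\sum a_i\xi_i+\frac t8\|a\|_1 .$$
The points $x_i-\xi_iu$, $i\in I$, are as required. ∎

**THEOREM 3.1 (Alternative theorem).** Let $Y_+\ne Y$ be a convex cone, $u\in\operatorname{int}Y_+$, and $K\subset Y$ a nonempty convex set. Then:

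(i) If $F$ is $(\alpha,\varepsilon)$-convexlike with values in a translate of $K+\mathbb Ru$, then its gap is at most $\Psi(K)$. In particular, if System 1 has no solution, then System 2($\Psi(K)$) has a solution.

(ii) With the absolute constant $C_0$ of Lemma 3.5,
$$\frac1{20}\,\Phi(K)\le\Gamma(K)\le C_0\,\Phi(K).$$

(iii) For every $n\ge2$,
$$\Big(1-\frac1{e\log n}\Big)\min\Big\{\eta\log n,\frac{\rho_{8n}}4\Big\}\le\Gamma(K)\le\eta\log n+28\eta\log\frac1\alpha+C_0\rho_n\log n .$$

*Proof.* (i). We may assume that $P(F)>-\infty$. Put
$$v(y)=\inf\{\sigma(m-y):m\in F(D)\}.$$
Then $v(O)=P(F)$, $v\le0$ on $F(D)$, and $v(y)\le v(y')+\sigma(y'-y)$. In particular, $v$ is finite. By Definition 2.1 and the properties of $\sigma$, it is $(\alpha,\varepsilon)$-convex.

Fix $y_0^*\in\Lambda$ and put $w(y)=v(y)+\langle y,y_0^*\rangle$. This function is also $(\alpha,\varepsilon)$-convex, and
$$w(y)-w(y')\le\sigma(y'-y)+\sigma(y-y')=\|y-y'\| .$$
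Restrict $w$ to the given translate of $K+\mathbb Ru$, which has the same Radon margins as $K$. For a convex combination $z=\sum q_iy_i$ of points of $F(D)$,
$$P(F)-\sigma(z)\le v(z)\le v(z)-\sum q_iv(y_i)=w(z)-\sum q_iw(y_i).$$
Taking the supremum over $z$, we obtain
$$P(F)-Q(F)\le J(w).\tag{3.2}$$
Lemma 3.5 now gives (i), and with it the upper estimates in (ii) and (iii).

(ii) and (iii), lower estimates. Take $k$, $t$ and $y_1,\dots,y_k$ as in Lemma 3.6. Let $E$ be admissible and let $p\in\Delta_k$ be uniform. On $D=\Delta_k$ define
$$F(q)=\sum(q_i-p_i)y_i+E(q)u.\tag{3.3}$$
This map is $(\alpha,\varepsilon)$-convexlike, and its values lie in a translate of $K+\mathbb Ru$. The average of its values at the vertices is $O$, so $Q(F)\le0$. On the other hand,
$$P(F)\ge\inf_q\big[E(q)+(t/8)\|q-p\|_1\big].$$

Using (2.2) and letting $t\uparrow\rho_{8k}$, we obtain (iii). In the same way, (2.3) gives
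$$8\Gamma(K)\ge\min\{\eta\log(1/\alpha),\rho_2\}.$$

Finally, let $n\ge2$ and $k=\max\{2,\lfloor n/8\rfloor\}$. Then $n\le k^5$, and Lemma 3.6 applies to every positive $t<\rho_n$. Since $1-1/(e\log2)>5/11$, inequality (2.2) gives
$$11\Gamma(K)\ge\min\{\eta\log n,\rho_n\}.$$
Adding the last two estimates yields $19\Gamma(K)\ge\min\{\eta\log(n/\alpha),\rho_n\}$. This proves (ii). ∎

**COROLLARY 3.1.** Fix $\alpha$ and $K$, and let $\varepsilon\to0$.

(i) $\Gamma(K)\to0$ if and only if $\rho_n(K)\to0$.

(ii) $\Gamma(K)=O(\varepsilon)$ if and only if $K$ is finite-dimensional modulo the null space of $\|\cdot\|$.

(iii) If $\rho_n(K)=n^{-1/\gamma+o(1)}$ with $0<\gamma<\infty$, then
$$\Gamma(K)=(\gamma+o(1))\,\frac{\varepsilon\log(1/\varepsilon)}{H_\alpha}.$$

*Proof.* We have $\lim_k\rho_k\le\Phi(K)\le\max\{\eta\log(n/\alpha),\rho_n\}$ for every $n$. This gives (i) and the sufficiency in (ii). If all $\rho_n$ are positive, then $\Phi(K)/\eta\to\infty$, which gives the necessity.

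For (iii), fix $0<\tau<\gamma$. Use the upper estimate of Theorem 3.1(iii) with $n=\lceil\eta^{-\gamma-\tau}\rceil$, and the lower estimate with $n=\lceil\eta^{-\gamma+\tau}\rceil$. Then let $\tau\to0$. ∎

For balls of normed spaces, analogues of (i) and of the estimates in (iii) are in [12]. The next example is a semi-infinite system. Its constant is smaller than the value $2$ given by plain sampling.

**COROLLARY 3.2.** Let $Y=C([0,1]^d)$ with the usual order and $u=1$. Let $K$ be the set of 1-Lipschitz functions. For fixed $d$ and $\alpha$, as $\varepsilon\to0$,
$$\Gamma(K)=\Big(\frac{2d}{d+2}+o(1)\Big)\frac{\varepsilon\log(1/\varepsilon)}{H_\alpha}.$$

*Proof.* Here $\|y\|=\max y-\min y$. By Corollary 3.1(iii), it suffices to show that $\rho_n=n^{-1/2-1/d+o(1)}$. Implied constants below may depend on $d$.

Let $n$ be a power of two, and let $(s_{ij})$ be a Hadamard matrix of order $n$. Take $n$ disjoint balls in the cube, with centers $\zeta_j$ and radius $r\asymp n^{-1/d}$. Put $y_i(\zeta)=\sum_js_{ij}(r-|\zeta-\zeta_j|)_+$. Then $y_i\in K$, and
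$$\Big\|\sum a_iy_i\Big\|\ge r\max_j\Big|\sum_ia_is_{ij}\Big|\ge r\|a\|_2\ge r\|a\|_1/\sqrt n .$$
Since $\rho_n$ is monotone, this gives the lower estimate.

Conversely, let $n$ be large and $y_1,\dots,y_n\in K$. Take a grid with at most $n/2-1$ nodes and mesh $r\asymp n^{-1/d}$. Consider the subspace of those $a\in\mathbb R^n$ for which $\sum a_i=0$ and $\sum a_iy_i$ vanishes on the grid. It has dimension at least $n/2$. Let $a$ be a standard Gaussian vector in it. The variances of the $a_i$ are at most $1$ and sum to at least $n/2$, so $\mathbb E\|a\|_1\ge cn$.

Subtracting the value at the nearest node shows that each value of $\sum a_iy_i$ is Gaussian with standard deviation $O(r\sqrt n)$. Take the maximum over a grid of mesh $n^{-2}$, and use the Lipschitz constant $\|a\|_1$ between its nodes. This gives $\mathbb E\|\sum a_iy_i\|=O(r\sqrt{n\log n})$. Hence $\rho_n=O(n^{-1/2-1/d}\sqrt{\log n})$. ∎

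For finitely many bounded inequalities, the gap can be found with an additive error. Sparse approximation of mixtures in this setting goes back to Althöfer [21]. The halving by discrepancy used below is known; see [22]. The division into blocks in the lower estimate follows Montgomery-Smith [23].

**THEOREM 3.2.** Let $Y=\mathbb R^m$ with $m\ge2$, $Y_+=\mathbb R^m_+$, $u=(1,\dots,1)$ and $K=[-1,1]^m$. Suppose that $\eta\le1/2$, and put
$$N=\min\{m,\ \eta^{-2}\log(2+m\eta^2)\}.$$
Then
$$\min\{\eta\log N,\tfrac12\}-C\eta\ \le\ \Gamma(K)\ \le\ \eta\log N+C\eta\log(1/\alpha).$$

*Proof.* *Upper estimate.* By (3.2), it suffices to bound $J(w)$ for a 1-Lipschitz $(\alpha,\varepsilon)$-convex function $w$. Such a function is constant along $u$, so we may work on $K$. Carathéodory's theorem, applied to the graph of $w$, gives $J(w)=J_{m+2}(w)$. By Lemma 2.2, this settles the case $N=m$.

Otherwise, let $n$ be the least power of two with $n\ge N$. By continuity, we need only consider averages of $2^j\ge n$ points, with repetitions allowed. Given $2s$ points, pair them and apply Lemma 2.1(d) to half the differences. This splits the points into two halves, whose averages are within $C\sqrt{\log(2+m/s)/s}$ of the original average. Keep the half on which the sum of $w$ is smaller.

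Repeat this until $n$ points remain. The total displacement is at most $C\sqrt{\log(2+m/n)/n}\le C'\eta$. Thus $J(w)\le J_n(w)+C'\eta$, and Lemma 2.2 applies.

*Lower estimate.* Let $s^1,\dots,s^m\in\{-1,1\}^n$, with repetitions allowed. Use the map (3.3) with $y_i=(s_i^j)_{j\le m}\in K$ and $E=\eta H$. It gives
$$\Gamma(K)\ge\inf_{q\in\Delta_n}\Big[\eta H(q)+\max_j\langle s^j,q-p\rangle\Big].\tag{3.4}$$
Let $C_1\ge2$ be an absolute constant, specified below.

First case: $m\eta^2\le C_1$. Let $n$ be the largest power of two with $n\le\min\{m/2,\eta^{-2}\}$. Take as the $s^j$ the rows of a Hadamard matrix and their negatives. With $a=q-p$, the maximum in (3.4) is at least $\|a\|_2$. Also,
$$H(q)\ge-\log\|q\|_2^2=\log n-\log(1+n\|a\|_2^2)\ge\log n-\sqrt n\,\|a\|_2 .$$
Since $\eta\sqrt n\le1$, we get $\Gamma(K)\ge\eta\log n\ge\eta\log N-C\eta$.

Second case: $m\eta^2>C_1$. For an integer $k\ge1$, put $n=k\lceil\eta^{-2}\rceil$. Lemma 2.1(e), with $\delta=11^{-k-1}$, gives a net of at most $C_1^k\eta^{-2}$ sign vectors, where $C_1$ is absolute. This fixes $C_1$. Choose $k=\lfloor\log(m\eta^2)/\log C_1\rfloor$, and let the $s^j$ be the points of the net.

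By the Paley–Zygmund inequality, a sum $\sum\pm a_i$ is at least $\|a\|_2/2$ with probability at least $3/32>1/11$. Disjoint blocks of signs are independent. Hence, for every $a\in\mathbb R^n$ and every partition of the indices into at most $k+1$ blocks $b$,
$$\max_j\langle s^j,a\rangle\ge\frac12\sum_b\|a_b\|_2,$$
where $a_b$ is the restriction of $a$ to $b$. Moreover, $\sum_b\|p_b\|_2\le\sqrt{(k+1)/n}\le2\eta$. So the bracket in (3.4) is at least
$$\sum_b\Big[-\eta\sum_{i\in b}q_i\log q_i+\frac12\|q_b\|_2\Big]-\eta.\tag{3.5}$$

Given $q$, make each index with $q_i\ge1/k$ a block by itself. Group the other indices greedily into blocks of mass less than $2/k$, all but one of which have mass at least $1/k$. There are at most $k+1$ blocks in total.

A block of the first kind, of mass $\mu$, contributes at least $\mu/2$ to (3.5). For a block of the second kind, of mass $\mu>0$, put $r=\|q_b\|_2/\mu$. By Jensen's inequality, this block contributes at least
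$$\mu\big[\eta\log(1/\mu)-2\eta\log r+r/2\big]\ge\mu\eta\big[\log(k/\eta^2)-2\big].$$
Here we used $\mu<2/k$ and minimized over $r>0$, the minimum being at $r=4\eta$. Therefore $\Gamma(K)\ge\min\{\eta\log(k/\eta^2),1/2\}-3\eta$. Since $k/\eta^2\ge cN$, the proof is complete. ∎

We now allow constraints whose cone has empty interior, with no slack in those constraints. Let $Y_1,Y_2$ be linear topological spaces with convex cones $Y_{1+},Y_{2+}$, and let $u_1\in\operatorname{int}Y_{1+}$. Put
$$Y=Y_1\times Y_2,\qquad Y_+=Y_{1+}\times Y_{2+},\qquad u=(u_1,O),\qquad F(x)=g(x)\times h(x).$$
The choice $Y_{2+}=\{O\}$ gives equalities. We write $\|\cdot\|_B$ for the Minkowski functional of a set $B$.

**THEOREM 3.3.** Assume that:

(i) $F$ is $(\alpha,\varepsilon)$-convexlike, with values in a translate of $K+\mathbb Ru$, where $K$ is convex;

(ii) $ru+B\subset F(D)+Y_+$, where $r>\varepsilon/\alpha$ and $B$ is an open balanced convex neighborhood of $O$;

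(iii) no $x\in D$ satisfies both $-g(x)\cap\operatorname{int}Y_{1+}\ne\emptyset$ and $-h(x)\cap Y_{2+}\ne\emptyset$.

Compute $\Psi(K)$ in the seminorm $4r\|\cdot\|_B$, and put $\delta=\varepsilon/\alpha+\Psi(K)$. Then there is $y^*=(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$ with $\langle u_1,y_1^*\rangle=1$ and
$$\langle y,y^*\rangle\ge-\delta\qquad\text{for all }y\in F(D).$$

*Proof.* Put $M=F(D)+Y_+$ and $\kappa=\varepsilon/\alpha$. Then $\varepsilon u+\alpha M+(1-\alpha)M\subset M$. By (iii),
$$-tu\notin M\qquad\text{for all }t>0.\tag{3.6}$$

Let $\theta$ be an endpoint of an interval in the tree of Lemma 2.2. Such points are dense in $[0,1]$. We claim that
$$\kappa u+(1-\theta)M+\theta M\subset M.\tag{3.7}$$
Indeed, consider a step function with values in $M$ and a single jump at $\theta$. Only finitely many intervals are active, and each has at most one active part. Inactive intervals have $y_I\in M$. Since $\varepsilon+(1-\alpha)\kappa=\kappa$, induction towards the root gives $y_I+\kappa u\in M$ for every active $I$. This proves (3.7).

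Now enlarge the ordering cone to
$$Y_+'=\{s(2ru+b):s\ge0,\ b\in B\}+Y_+ .$$
This is a convex cone with $u$ in its interior. We show that
$$m+\tau u\notin-Y_+'\qquad(m\in M,\ \kappa<\tau\le r).\tag{3.8}$$
Suppose not. After adding an element of $Y_+$ to $m$, we have $m+\tau u=-s(2ru+b)$. By (3.6), $s>0$. For $\theta$ near $\theta_0=s/(1+s)$, the point
$$m_\theta=ru+\frac{(1-\theta)s}{\theta}\,b$$
lies in $M$, because $B$ is open. Furthermore,
$$(1-\theta)m+\theta m_\theta=-\big[(1-\theta)(\tau+2rs)-\theta r\big]u .$$
At $\theta_0$ the bracket equals $(\tau+rs)/(1+s)\ge\tau>\kappa$. For a nearby $\theta$ satisfying (3.7), we obtain a contradiction with (3.6). So (3.8) holds.

It follows that $Y_+'\ne Y$, and that $P(F)\ge-\kappa$ for the order given by $Y_+'$. The map $F$ is still $(\alpha,\varepsilon)$-convexlike for this order. The corresponding function $\sigma$ is at most $2r\|\cdot\|_B$, so its seminorm is at most $4r\|\cdot\|_B$. Theorem 3.1(i) gives $Q(F)\ge-\delta$. Finally, a functional that is nonnegative on $Y_+'$ is nonnegative on $Y_+$. ∎

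## 4. OPTIMALITY CONDITIONS

Let $Z$ be a linear topological space with a convex cone $Z_+$, and let $u_0\in\operatorname{int}Z_+$. Let $f:D\to2^Z$, and let $g,h,u_1$ be as in the paragraph before Theorem 3.3. Consider the problem
$$\text{(P)}\qquad\min f(x)\quad\text{s.t.}\quad-g(x)\cap Y_{1+}\ne\emptyset,\qquad-h(x)\cap Y_{2+}\ne\emptyset .$$

**DEFINITION 4.1.** A pair $(x_0,y_0)$, with $x_0$ feasible and $y_0\in f(x_0)$, is *weakly efficient* if there are no feasible $x$ and $y\in f(x)$ with $y_0-y\in\operatorname{int}Z_+$.

Put $G(x)=f(x)\times g(x)\times h(x)$, $W_+=Z_+\times Y_{1+}\times Y_{2+}$ and $u=(u_0,u_1,O)$. An inequality involving sets is meant to hold for all their elements.

**THEOREM 4.1.** Assume that:

(i) $G$ is $(\alpha,\varepsilon)$-convexlike, with values in a translate of $K+\mathbb Ru$, where $K$ is convex;

(ii) $(x_0,y_0)$ is weakly efficient for (P);

(iii) $(y_0+ru_0,O,O)+B\subset G(D)+W_+$, where $r>\varepsilon/\alpha$ and $B$ is an open balanced convex neighborhood of $O$.

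Choose $\beta>0$ with $(O,-\beta u_1,O)\in B$. Put $\delta=\varepsilon/\alpha+\Psi(K)$, with $\Psi(K)$ computed in the seminorm $4r\|\cdot\|_B$. Then there is $(z^*,y_1^*,y_2^*)\in Z_+^*\times Y_{1+}^*\times Y_{2+}^*$, with $\langle u_0,z^*\rangle+\langle u_1,y_1^*\rangle=1$, such that
$$\langle f(x),z^*\rangle+\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle\ge\langle y_0,z^*\rangle-\delta\qquad(x\in D),\tag{4.1}$$
$$-\delta\le\langle p_1,y_1^*\rangle+\langle p_2,y_2^*\rangle\le0\qquad\big(p_1\in g(x_0)\cap-Y_{1+},\ p_2\in h(x_0)\cap-Y_{2+}\big),\tag{4.2}$$
$$\langle u_0,z^*\rangle\ge\frac{\beta-\delta}{r+\beta}.\tag{4.3}$$
In particular, $z^*\ne O$ if $\delta<\beta$.

*Proof.* Apply Theorem 3.3 to $F=G-(y_0,O,O)$, with $Z\times Y_1$ as the first factor. Its assumption (ii) follows from our assumption (iii), since $(O,ru_1,O)\in W_+$. Its assumption (iii) follows from weak efficiency. We obtain (4.1). Setting $x=x_0$ gives (4.2).

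The functional $(z^*,y_1^*,y_2^*)$ is at least $-\delta$ on $F(D)+W_+$, and this set contains $(ru_0,-\beta u_1,O)$. With $a=\langle u_0,z^*\rangle$, we get $ra-\beta(1-a)\ge-\delta$. This is (4.3). ∎

*Remark.* (1) In locally convex spaces, assumption (iii) holds for some $r$ and $B$ exactly when some point $(z_0,O,O)$ is interior to $G(D)+W_+$. This is the regularity condition of [5, Theorem 4.1].

(2) Conversely, (4.1) certifies approximate efficiency. Suppose that $a=\langle u_0,z^*\rangle>0$. For feasible $x$ and $y\in f(x)$, inequality (4.1) gives $\langle y_0-y,z^*\rangle\le\delta$. Hence $y_0-y-(\delta/a)u_0\notin\operatorname{int}Z_+$.

The order of $\delta$ cannot be improved, even for a scalar Lipschitz objective and a linear equality constraint.

**THEOREM 4.2.** Assume that:

(i) $X\ne\{O\}$ is a normed space with open unit ball $B_X$;

(ii) $K\subset X$ is balanced and convex, and $K\supset B_X$;

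(iii) $\varepsilon<2\alpha$.

Compute $\Phi(K)$ in the norm of $X$. Consider the problems
$$\min f(x)\quad\text{s.t.}\quad x=O,\qquad x\in D=K,$$
where $f:K\to\mathbb R$ is 1-Lipschitz and $(\alpha,\varepsilon)$-convex. Each of them satisfies the assumptions of Theorem 4.1 with $\delta\le C\Phi(K)$. For every $\gamma<\Phi(K)/20$, one of them satisfies
$$\inf_{x\in K}\big[f(x)+\langle x,x^*\rangle\big]\le f(O)-\gamma\qquad\text{for all }x^*\in X^* .$$

*Proof.* Take $Z=\mathbb R$, $u_0=1$, $Y_1=\{O\}$, $Y_2=X$, $Y_{2+}=\{O\}$ and $h(x)=x$. The assumptions of Theorem 4.1 hold with $r=2$, $B=(-1,1)\times B_X$ and the set $\{0\}\times K$. The Radon margins used there equal $8\rho_n(K)$. Since $\rho_2(K)\ge2$, assumption (iii) and (2.1) give $\varepsilon/\alpha\le2\Phi(K)$. Hence $\delta\le C\Phi(K)$.

For the lower estimate, let $k\ge2$ and $0<t<\rho_k(K)$. Choose $y_1,\dots,y_k\in K$ with $\|\sum a_iy_i\|\ge(t/2)\|a\|_1$ whenever $\sum a_i=0$. Let $\bar y$ be their average, and put $x_i=(y_i-\bar y)/2\in K$. For an admissible $E$, define
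$$f(x)=\min_{q\in\Delta_k}\Big[E(q)+\Big\|x-\sum q_ix_i\Big\|\Big].$$
This function is 1-Lipschitz and $(\alpha,\varepsilon)$-convex, and it vanishes at each $x_i$. Since $\sum x_i=O$, the infimum in the statement is at most $0$ for every $x^*$. On the other hand,
$$f(O)\ge\min_q\big[E(q)+(t/4)\|q-p\|_1\big].$$

Let $\Gamma'$ be the supremum of $f(O)$ over all these choices. Lemma 2.3 gives $11\Gamma'\ge\min\{\eta\log k,\rho_k\}$ for every $k\ge2$, and $8\Gamma'\ge\min\{\eta\log(1/\alpha),\rho_2\}$. Hence $19\Gamma'\ge\Phi(K)$. ∎

**COROLLARY 4.1 (Hyers–Ulam stability).** Let $K$ be any nonempty convex set in a normed space. The supremum, over all 1-Lipschitz $(\alpha,\varepsilon)$-convex functions on $K$, of the uniform distance to the convex functions lies between $\Phi(K)/40$ and $C_0\Phi(K)$.

*Proof.* The upper estimate follows from Lemma 3.5 by taking the convex envelope. For the lower estimate, repeat the last construction with $x_i=y_i$, and evaluate $f$ at $\bar y$. This shows that the supremum of $J(f)$ is at least $\Phi(K)/20$. Every convex function is at uniform distance at least $J(f)/2$ from $f$. ∎
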